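# Threshold control of an epidemic in many regions: when do the lockdowns synchronize?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider regions coupled by all-to-all migration, each of which closes and reopens according to its own bang-bang funnel controller. The regions differ only in size, and depletion of susceptibles and response delays are neglected. If the closing threshold is at most twice the reopening threshold, one explicit inequality decides the behavior under weak migration. When it holds, the lockdowns synchronize from almost every initial state, for any number of regions of any sizes. When it is reversed, two regions can remain in antiphase forever. For equal growth and decay rates we determine the critical ratio of the thresholds, 17.68…; here the admissible migration rate may depend on the initial state. Up to a bounded term, synchronizing solutions attain the least total lockdown time available to a central authority.

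## 1. Introduction

Berger [1] proposed to keep an epidemic below the intensive care capacity with the bang-bang funnel controller of [2]: a lockdown starts at an upper threshold and ends at a lower one. He left open how regions interact when they follow their own control signals and are linked by migration. Simulations suggest that regional switching can protect hospitals [3], but also that uncoordinated lockdowns lose much of their effect [4, 5]. So one would like to know whether coordination must be imposed, or whether the local rules produce it themselves.

Mathematically, this is a question of almost global synchronization, as answered for pulse-coupled oscillators by Mirollo and Strogatz [6]. In-phase and antiphase locking have been studied for epidemics with behavioral feedback [7] and for pairs of relaxation oscillators [8]. The closest result for arbitrarily many units is due to Polyanskiy, Rigollet and Yao [9]. They prove synchronization of mean-field gradient flows on the circle under a sufficient condition on the third derivative of the interaction. Our closed loop is discontinuous, and its averaged dynamics is in general not a gradient flow. Moreover, we ask for the exact boundary of synchronization.

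For regions which differ only in size, with frozen susceptibles and immediate response, we find this boundary under weak migration in two cases. Theorem 4.1 treats arbitrary growth and decay rates and threshold ratios up to two, uniformly in the number of regions. Theorem 4.3 treats equal rates and arbitrary ratios, without this uniformity.

The proof of Theorem 4.1 shows that the closed loop expands a suitable measure. This idea is Rantzer's [10], and it was applied to phase oscillators in [11]. Our density is a cyclic product over neighboring gaps, of the kind that occurs in the constants of motion of Watanabe and Strogatz [12]. Both proofs use integration by parts between neighboring phases, which is taken from [9]. The main work lies in making the resulting estimates sharp.

## 2. Epidemiological model and system class

### 2.1. Dynamics of the epidemic

Suppose that the two infected compartments of the model in [1] have the same removal rate and are in their invariant proportion, as in the simulations there. Freeze the susceptible fraction and let the population respond immediately. Then the prevalence grows at a constant rate $a$ without restrictions and decays at a constant rate $b$ in lockdown. We assume $a,b>0$.

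Consider $n\ge2$ such regions with population shares $w_i>0$, $\sum_i w_i=1$. Individuals relocate at rate $\varepsilon>0$ and choose region $j$ with probability $w_j$. The prevalences per capita satisfy
$$\dot x_i=\sigma(u_i)x_i+\varepsilon(\bar x-x_i),\qquad \bar x=\sum_j w_jx_j,\qquad \sigma(u)=a-(a+b)u, \tag{1}$$
where $u_i=1$ means that region $i$ is in lockdown.

### 2.2. Control objective

We take the reopening threshold as the unit of prevalence and denote the capacity by $E>1$. The objective is $x_i(t)\le E$ for all $i$ and $t$, with small total lockdown time
$$J(t)=\int_0^t\sum_i w_iu_i(s)\,ds .$$

### 2.3. System class

Throughout we assume $\varepsilon(E-1)\le\frac12\min\{a,b\}$, and we set
$$L=\ln E,\qquad T=\frac La+\frac Lb,\qquad \rho=\frac{\min\{a,b\}}{\max\{a,b\}},\qquad y=\frac{(1+\rho)L}2,$$
$$\gamma=\rho-\frac{1-\rho}{1+\rho}\,(y\coth y-1). \tag{2}$$
Constants $C$ and $O(\cdot)$ depend only on $a,b,E$, unless a subscript indicates otherwise.

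## 3. Controller design

Each region measures only its own prevalence and applies
$$u_i(t)=\begin{cases}1,& x_i(t)\ge E,\\ 0,& x_i(t)\le1,\\ u_i(t-),&\text{otherwise.}\end{cases} \tag{3}$$
We consider initial prevalences in $[1,E]$. An isolated region follows the $T$-periodic function $\xi$ with $\xi(\theta)=e^{a\theta}$ on $[0,L/a]$ and $\xi(\theta)=e^{b(T-\theta)}$ on $[L/a,T]$. We identify $(x_i,u_i)$ with its phase $\theta_i\in\mathbb R/T\mathbb Z$ on this cycle. The closed loop becomes
$$\dot\theta_i=1+\varepsilon\,\frac{\bar x(t)-\xi(\theta_i)}{\xi'(\theta_i)}\in[\tfrac12,\tfrac32]. \tag{4}$$
Hence all switchings are transversal, solutions are global and unique in both time directions, and $x_i\in[1,E]$. Each input has dwell time at least $2L/(3\max\{a,b\})$.

A solution *synchronizes* if all differences $\theta_i-\theta_j$ tend to zero exponentially. It is *staggered* if all differences with $i\ne j$ stay bounded away from zero. "Almost every" refers to Lebesgue measure on the phases.

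**Proposition 3.1.** *Any measurable inputs $u_i(t)\in[0,1]$ which keep all $x_i\le E$ satisfy $J(t)\ge(at-L)/(a+b)$. For a synchronizing solution of (1), (3), the difference $J(t)-at/(a+b)$ is bounded.*

*Proof.* Integrating $\sum_iw_i\dot x_i/x_i$ gives
$$(a+b)J(t)=at-\sum_iw_i\ln\frac{x_i(t)}{x_i(0)}+\varepsilon\int_0^t\Big(\bar x\sum_i\frac{w_i}{x_i}-1\Big)ds .$$
The integrand is non-negative by the Cauchy–Schwarz inequality, and it decays exponentially along a synchronizing solution. ∎

Fix a solution. Given $\bar x(\cdot)$, all regions obey the same scalar equation. Let $R(t)$ be the next reopening time of a solution of this equation which reopens at time $t$. Define
$$H(\varphi)=\int_0^T\frac{\xi(\theta+\varphi)-\xi(\theta)}{\xi'(\theta)}\,d\theta .$$
Then $H(0)=0$ and $H'(0)=T$. Since $H'$ is a convolution of two functions of bounded variation, $H''$ has bounded variation.

**Lemma 3.2.** *Let $I\subset[0,\infty)$ be an interval of length $3T$, let $s_j\in I$ be a reopening time of region $j$, and put $F(t)=\sum_jw_jH(t-s_j)$. Then, on $I$,*
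$$R(t)=t+T-\varepsilon F(t)+O(\varepsilon^2),\qquad R'=1-\varepsilon F'+O(\varepsilon^{3/2}),\qquad \sup|R''|+\operatorname{Var}R''=O(\varepsilon).$$

*Proof.* By (4), $x_j(t)=\xi(t-s_j)+O(\varepsilon)$ within a bounded distance of $I$. Inserting this in $R(t)-t=\int_0^Td\theta/\dot\theta$ gives the first formula.

Let $R_0(t)$ be the closing time which follows a reopening at $t$, and let $V(x,t)=(a-\varepsilon)x+\varepsilon\bar x(t)$. Variation of constants yields
$$R_0'(t)=e^{(a-\varepsilon)(R_0-t)}\frac{V(1,t)}{V(E,R_0)}=1+O(\varepsilon), \tag{5}$$
and hence
$$(\ln R_0')'=(a-\varepsilon)(R_0'-1)+\varepsilon\frac{\dot{\bar x}(t)}{V(1,t)}-\varepsilon\frac{\dot{\bar x}(R_0)R_0'}{V(E,R_0)} .$$
The function $\dot{\bar x}=\sum_jw_j\sigma(u_j)x_j$ has supremum and local variation $O(1)$, because the weights sum to one. So $R_0''$ has supremum and variation $O(\varepsilon)$. The lockdown period is treated in the same way, and composition gives the third claim. The second follows from the other two by the interpolation inequality $\|f'\|_\infty\le C(\|f\|_\infty^{1/2}\|f''\|_\infty^{1/2}+\|f\|_\infty)$. ∎

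## 4. Main results

### 4.1. Arbitrary growth and decay rates

**Theorem 4.1.** *Consider the closed loop (1), (3).*

*(i) Let $E\le2$ and $\gamma>0$. There is $\varepsilon_0=\varepsilon_0(a,b,E)>0$ such that, for all $0<\varepsilon<\varepsilon_0$, all $n$ and all population shares, almost every initial state synchronizes.*

*(ii) Let $E$ be arbitrary and $\gamma<0$. For two regions of equal size and all small $\varepsilon$, a non-empty open set of initial states gives staggered solutions.*

*(iii) For all $a,b$ there are $E_0>1$ and $\eta_0>0$ such that the conclusion of (i) holds whenever $E\le E_0$ and $\varepsilon(E-1)<\eta_0$.*

By (iii), any migration rate is admissible if the thresholds are close enough.

The proof rests on an inequality for $H$. For $0\le\omega<2\pi/T$ let $S(\theta)=\frac2\omega\sin\frac{\omega\theta}2$, with $S(\theta)=\theta$ if $\omega=0$, and let $q=S'/S$. Put
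$$Q(s,t)=\tfrac12\big(H'(s)+H'(t)\big)-q(t-s)\big(H(t)-H(s)\big).$$
With the measure $\nu=H'''+\omega^2H'$, integration by parts gives
$$Q(s,t)=\frac12\int_{(s,t)}\chi_{s,t}\,d\nu,\qquad \chi_{s,t}(\theta)=\frac{S(\theta-s)S(t-\theta)}{S(t-s)} . \tag{6}$$
For a partition $\mathcal P$ of $[0,T]$, let $D(\mathcal P)=T-\sum Q(s,t)$, where the sum runs over its gaps $(s,t)$.

**Lemma 4.2.** *Let $E\le2$ and $\gamma>0$. There is $\omega$ with the following property. For every $\delta>0$ there is $c>0$ such that $D(\mathcal P)\ge c$ whenever all gaps of $\mathcal P$ have length at most $T-\delta$.*

*If $(2+\rho)y\sinh y\le3\rho$, one can take $\omega=0$, with $c/T$ depending only on $\rho$ and $\delta/T$.*

The lemma is proved in the Appendix.

*Proof of Theorem 4.1.* Steps 1–4 prove (i). The states in which two regions switch simultaneously have codimension two. The initial states which reach them form a countable union of hypersurfaces, and we discard these. Let $t_1<t_2<\dots$ be the reopening times of all regions, and let $\tau_k=t_{k+1}-t_k$. Since $R$ is increasing, $t_{k+n}=R(t_k)$.

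*Step 1: A long gap forces synchronization.* Fix a small $\delta>0$ with $H'\ge3T/4$ on $[-2\delta,2\delta]$. Suppose that some $\tau_k>T-3\delta/2$. For small $\varepsilon$, the interval $[t_{k+1},t_{k+n}]$ then has length at most $2\delta$. It contains a reopening of every region, so Lemma 3.2 gives $0<R'\le1-\varepsilon T/2$ on it. The same holds on all its images under $R$. Their lengths therefore decay geometrically, and the solution synchronizes.

It remains to show that the set $\mathcal N$ of initial states with $\tau_k\le T-3\delta/2$ for all $k$ is null.

*Step 2: Distortion in one round.* Take $\omega$ and $c$ from Lemma 4.2. For a solution starting in $\mathcal N$ define
$$\Delta_k=\tfrac12\ln R'(t_k)+\tfrac12\ln R'(t_{k+1})-\ln\frac{S(\tau_{k+n})}{S(\tau_k)} .$$
A *round* consists of $n$ consecutive gaps and has length $T+O(\varepsilon)$. Dilate it to length $T$. Denote the dilated times by $\tilde t_k$, and one belonging to region $j$ by $\tilde s_j$. For each $j$, the points $\tilde t_k-\tilde s_j$ modulo $T$ form a partition with gaps at most $T-\delta$. Write $Q_{jk}=Q(\tilde t_k-\tilde s_j,\tilde t_{k+1}-\tilde s_j)$. Since $Q$ is Lipschitz, Lemma 3.2 gives
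$$\Delta_k=-\varepsilon\sum_jw_jQ_{jk}+O(\varepsilon^{3/2}).$$
We use this for the $O(\varepsilon^{-1/4})$ gaps with $\tau_k\ge\varepsilon^{1/4}$.

For the shorter gaps, note that $\tau_{k+n}/\tau_k$ is the mean of $R'$ over $(t_k,t_{k+1})$. The error bound for the trapezoidal rule gives
$$|\Delta_k|\le C\tau_k\operatorname{Var}_{(t_k,t_{k+1})}R''+C\varepsilon\tau_k^2 .$$
These terms sum to $O(\varepsilon^{5/4})$. By (6), so do the corresponding terms $\varepsilon w_j|Q_{jk}|$. Lemma 4.2 now yields, uniformly in $n$,
$$\sum_{\text{round}}\Delta_k\ge-\varepsilon T+\varepsilon c-O(\varepsilon^{5/4}). \tag{7}$$

*Step 3: The Jacobian.* Let $X^t$ be the closed-loop flow. It is injective, and a local diffeomorphism off a null set. Between switchings, (1) has divergence $\sum_i(\sigma(u_i)-\varepsilon)+\varepsilon$. A switching of region $i$ multiplies the Jacobian by the ratio of the speeds $|\dot x_i|$ after and before it.

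By (5) and its analogue for the lockdown period, the factors which belong to one region during a cycle $(t_k,R(t_k)]$ have the product $R'(t_k)V(1,R(t_k))/V(1,t_k)$. The quotients telescope, and passing to phase coordinates contributes a bounded factor. Thus
$$\ln|\det DX^t|=\varepsilon t+\sum_{t_k\le t}\ln R'(t_k)+O_n(1). \tag{8}$$

*Step 4: A volume estimate.* Let $g_1,\dots,g_n$ be the gaps between neighboring phases, and let $\Pi=\prod_ig_i$. Written as an equation for $t(\theta)$, (4) is Lipschitz in $t$. By Grönwall's lemma, the $g_i$ are comparable to the $\tau_k$ of the current round, and hence to the $S(\tau_k)$. Sum (7) over all rounds up to time $t$ and insert the result in (8). For small $\varepsilon$, independent of $n$, we obtain
$$\frac{|\det DX^t(\theta)|}{\Pi(X^t\theta)}\ge C_n^{-1}e^{\varepsilon ct/(2T)}\qquad\text{for almost all }\theta\in\mathcal N .$$
Let $\mathcal N_M\subset\mathcal N$ consist of the states with all $g_i\ge1/M$. Since $R'\ge\frac12$, their gaps at time $t$ are at least $r_t=C_M^{-1}e^{-Ct}$. A change of variables gives
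$$C_n^{-1}e^{\varepsilon ct/(2T)}|\mathcal N_M|\le\int_{\{\min g_i\ge r_t\}}\frac{d\theta}{\Pi(\theta)}\le C_{n,M}(1+t)^{n-1}.$$
For the last bound, one gap is at least $T/n$ and the others can be used as coordinates. Letting $t\to\infty$ shows $|\mathcal N_M|=0$ for every $M$. This proves (i).

*Step 5: Proof of (ii).* Lemma 3.2 gives
$$\tau_{k+2}=\tau_k-\tfrac\varepsilon2\big(H(\tau_k)-H(-\tau_k)\big)+O(\varepsilon^2).$$
The function $H(\tau)-H(-\tau)$ vanishes at $T/2$. Its derivative there is $2H'(T/2)$, which has the sign of $-\gamma$ by (A.1). Hence a small fixed interval around $T/2$ is invariant for all small $\varepsilon$.

*Step 6: Proof of (iii).* Put $z_i=(x_i-1)/(E-1)$ and $\eta=\varepsilon(E-1)$, and use the time $t/(E-1)$. Then
$$z_i'=\sigma(u_i)\big(1+(E-1)z_i\big)+\eta(\bar z-z_i),$$
with thresholds $0$ and $1$. Uniformly in $E\in(1,2]$, the uncoupled fields are affine with bounded coefficients and are bounded away from zero. Apart from the constant $c$, Lemma 3.2 and Steps 1–4 use only these properties. For $E$ near $1$ we have $\gamma>0$, and the last assertion of Lemma 4.2 makes $c$ uniform as well. ∎

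### 4.2. Equal growth and decay rates

If $a=b$, then $\gamma=1$, so the antiphase state is never stable. Synchronization now fails through three regions which take turns. Let $L_*=2.8725\ldots$ be the positive solution of $L/3=\tanh(2L/3)$, so that $e^{L_*}=17.68\ldots$.

**Theorem 4.3.** *Let $a=b$.*

*(i) Let $E<e^{L_*}$, and fix $n$ and the population shares. For almost every initial state there is $\varepsilon_0>0$ such that the solution synchronizes for all $0<\varepsilon<\varepsilon_0$.*

*(ii) Let $E>e^{L_*}$. For three regions of equal size and all small $\varepsilon$, a non-empty open set of initial states gives staggered solutions.*

Here the averaged dynamics is a gradient flow, but the sufficient condition of [9] is already violated at $L=2$.

*Proof.* Scale time so that $a=b=1$. Then $T=2L$ and $H=2K$, where $K(\theta)=(L-|\theta|)\sinh\theta$ for $|\theta|\le L$.

*Step 1: Averaging.* By Lemma 3.2, the successive reopening times modulo $T$ follow Euler's method, with step $\varepsilon$ and local error $O(\varepsilon^2)$, for
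$$\dot\vartheta_i=-\sum_jw_jH(\vartheta_i-\vartheta_j). \tag{9}$$
Their initial values are $-\theta_i(0)+O(\varepsilon)$.

For three equal regions, the equally spaced equilibrium has the double eigenvalue $-H'(2L/3)$ on the phase differences. It is negative if $L>L_*$. A small ball around this equilibrium is then invariant for small $\varepsilon$, which proves (ii).

Now let $L<L_*$. If (9) converges to a single cluster, then for small $\varepsilon$ the closed loop reaches the situation of Step 1 in the proof of Theorem 4.1. That step is valid for every $E$, so the solution synchronizes.

Since $H$ is odd, (9) is the gradient flow of a subanalytic $C^2$ function on the torus. Every solution therefore converges [13]. By the center-stable manifold theorem [14, Thm. III.7], almost every solution converges to an equilibrium with positive semidefinite Hessian, as in [9, Sec. 2.1].

Suppose that such an equilibrium has $r\ge2$ distinct clusters $\vartheta_j$, with weights $W_j$. Put $f=\sum_jW_jK(\cdot-\vartheta_j)$. Moving one cluster at a time gives
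$$f(\vartheta_i)=0,\qquad f'(\vartheta_i)\ge LW_i. \tag{10}$$
We show that this is impossible.

*Step 2: Clusters and antipodes alternate.* Consider a gap of length $2h$ between neighboring clusters $\vartheta_-$ and $\vartheta_+$. Apply the functional
$$f\mapsto\tfrac12\big(f'(\vartheta_-)+f'(\vartheta_+)\big)-\tfrac12\coth h\,\big(f(\vartheta_+)-f(\vartheta_-)\big).$$
By (10), $\frac L2(W_-+W_+)\le\sum_jW_jP_j$, where $P_j$ is its value on $K(\cdot-\vartheta_j)$. Put
$$\alpha=\cosh h-\frac h{\sinh h}\ge\frac23h^2,\qquad \beta=\frac{h\sinh L}{\sinh h}-\sinh(L-h)=\cosh L\sinh h-\alpha\sinh L .$$
The bound on $\alpha$ follows by multiplying by $\sinh h$ and comparing power series.

If the antipode $\vartheta_j+L$ is not in the open gap, a direct computation gives $P_j=-\alpha\sinh d_j$, where $d_j$ is the distance from $\vartheta_j$ to the midpoint of the gap. If the antipode is in the gap, at distance $z$ from the midpoint, then
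$$P_j=\beta\cosh z-z\sinh z\,\frac{\cosh L}{\sinh h}. \tag{11}$$
So every open gap contains an antipode. There are $r$ gaps and $r$ antipodes, so it contains exactly one, and we call the corresponding cluster its *owner*. It follows that all gaps are shorter than $L$, that $r=2k+1$ is odd, and that the gap between clusters $i$ and $i+1$ is owned by cluster $i+k+1$.

In (11) we have $\cosh z-1\le\frac12z\sinh z$ and $\beta\sinh h\le h\sinh L\le2\cosh L$. Hence $P_j\le\beta$ for the owner.

*Step 3: Three clusters.* Apply (10) to the cluster between the two longest gaps $g$ and $g'$. This gives $\ell(g)+\ell(g')\ge0$, where
$$\ell(g)=\frac{K'(g)}{K(g)}=\coth g-\frac1{L-g}.$$
Both gaps lie in $(L/2,L)$, and their mean is at least $2L/3$. The function $\ell$ is decreasing. It is concave on $(L/2,L)$ by Lazarević's inequality $\cosh g<(\sinh g/g)^3$. Therefore $\ell(g)+\ell(g')\le2\ell(2L/3)<0$, a contradiction.

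*Step 4: At least five clusters.* Take the gap owned by a lightest cluster, say the gap between $i$ and $i+1$. Let the next gap have length $2h'$. Then $d_{i+2}=h+2h'$, while the owner of the next gap satisfies $d_{i+k+2}\ge L-h-2h'$. Since $k\ge2$, the clusters $i+2$, $i+k+1$ and $i+k+2$ are distinct. Step 2 and the convexity of $\sinh$ give $L\le\beta-2\alpha\sinh(L/2)$, that is,
$$L+\alpha\big(\sinh L+2\sinh\tfrac L2\big)\le\cosh L\sinh h,\qquad h<L/2. \tag{12}$$
For $L\le1$ this is false, because $\cosh L\sinh(L/2)<L$. For $1\le L\le2.88$ we have
$$L\ge0.32\cosh L,\qquad \sinh L+2\sinh\tfrac L2\ge1.425\cosh L .$$
Indeed, the differences are concave in $L$ and in $\sinh(L/2)$, respectively, and positive at the endpoints. So (12) implies $0.32+0.95h^2\le\sinh h\le h+h^3/5$ with $h\le1.44$. But on this interval $0.32-h+0.95h^2-0.2h^3$ has its minimum at $h=2/3$, where it exceeds $0.016$. This contradiction finishes the proof. ∎

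## 5. Examples

From $y^2/3-y^4/45\le y\coth y-1\le y^2/3$ we obtain two consequences of (2).

- If $E\le2$ and the rates differ by a factor of at most $25$, then $\gamma>0$, so Theorem 4.1(i) applies.
- If the rates differ by a factor of at least $26$, then $\gamma<0$ for all $E\ge2$. In this case Theorem 4.1 decides every threshold ratio with $\gamma\ne0$.

The simulations in [1] close at $34$ patients and reopen at either $20$ or $8$. Suppose that infections double in three days and halve in three weeks, so that $\rho=1/7$. Reopening at $20$ gives $\gamma>0$, and weak migration synchronizes any number of regions from almost every state. Reopening at $8$ gives $\gamma<0$, and two regions may alternate indefinitely.

## 6. Conclusion

In the model (1), local threshold rules with sufficiently close thresholds produce a common lockdown calendar without any communication. This calendar is optimal up to a bounded cost. It also makes all regions reach their capacity at the same time.

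Under weak migration we have located the boundary of this behavior for $E\le2$, for $\rho\le1/26$ and, in the weaker sense of Theorem 4.3, for $\rho=1$. The remaining cases with $\gamma>0$ and the boundary points themselves are open, and we have not computed $\varepsilon_0$. Regions with different rates, sparse migration networks, response delays and depletion of susceptibles are not covered.

## Appendix. Proof of Lemma 4.2

*Step 1: The interaction function.* Exchanging $a$ and $b$ replaces $H(\varphi)$ by $-H(-\varphi)$, which only reflects the partition. After scaling time we may therefore assume $b=1\le a$. Put
$$p=\rho L,\qquad m=\frac{(a+1)^2}a\ge4,\qquad \mu=\frac{a^2+1}{a^2+a}\le1,$$
so that $T=L+p=2y$. Evaluating $H'(\theta)=\int_0^T\xi'(s+\theta)/\xi'(s)\,ds$ gives
$$H'(\theta)=\begin{cases}e^{a\theta}(p-\theta-\mu)+e^{-\theta}(L-\theta+\mu),&0\le\theta\le p,\\ (e^T-1)e^{-\theta}(\theta-y-\gamma),&p\le\theta\le T-p,\\ e^{a\theta}(p+\theta+\mu)+e^{-\theta}(L+\theta-\mu),&-p\le\theta\le0.\end{cases} \tag{A.1}$$
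On $(0,T)$, the measure $\nu$ thus consists of an atom $mE$ at $p$, an atom $m/E$ at $T-p$, and a density $N$. Using $a^2\mu+2a-\mu-2=(a-1)m$, we obtain
$$\begin{aligned}N(\theta)&\ge-(a-1)me^{a\theta}-(3+\omega^2)(e^{a\theta}-e^{-\theta}),&&0<\theta<p,\\ N(\theta)&=(e^T-1)e^{-\theta}\big[(1+\omega^2)(\theta-y-\gamma)-2\big],&&p<\theta<T-p,\\ N(T-s)&\ge(a-1)me^{-as}-(3+\omega^2)(e^s-e^{-as}),&&0<s<p.\end{aligned} \tag{A.2}$$

*Step 2: The kernel of a partition.* Since $Q(0,T)=T$, formula (6) gives
$$2D=\int_{(0,T)}\kappa\,d\nu,\qquad \kappa=\chi_{0,T}-\chi_{s,t}\ \text{ on each gap }(s,t).$$
As $1/\chi_{s,t}(\theta)=q(\theta-s)+q(t-\theta)$, the kernel $\kappa$ is non-negative and increases under refinement. A partition with gaps at most $T-\delta$ has a point in $[\delta/2,T-\delta/2]$. Hence $\kappa(p)$ and $\kappa(y)$ have positive lower bounds, which scale with $T$ if $\omega=0$. It suffices to bound $D$ below by a positive multiple of one of them.

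Let $A=\kappa/S^2$. We use two monotonicity properties.

- **(K1)** $A$ is non-increasing, and $\kappa(\theta)/S(T-\theta)^2$ is non-decreasing.
- **(K2)** For $0<z<T$, the function $S(\theta)^2\big(A(\theta)-A(z)\big)/S(z-\theta)^2$ is non-decreasing on $(0,z)$.

To prove them, use the decreasing coordinate $v=q(\theta)$ and the identity $q(s)-q(t)=S(t-s)/(S(s)S(t))$. On a gap $(s,t)$ we find
$$\frac{dA}{dv}=\frac{2(v-q(t))}{q(s)-q(t)}\in[0,2],$$
which is read as $0$ if $s=0$. This and reflection give (K1).

The mean of $dA/dv$ over $[q(z),v]$ is at least half its value at $v$. Indeed, this holds on the part belonging to the current gap, and on the part belonging to any other gap the mean is at least $1$. So $(A-A(z))/(v-q(z))^2$ is non-increasing in $v$, which is (K2).

*Step 3: The case $(2+\rho)y\sinh y\le3\rho$.* This case includes all $a\le9$. To see this, take $L=\ln2$ and note that $(2a+1)y\sinh y$ is convex in $a$ and less than $3$ at $a=1$ and $a=9$.

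Take $\omega=0$. By (K1), on $(0,p)$ we have $\kappa(\lambda p)\le\kappa(p)(1+\rho(1-\lambda))^2$. Chebyshev's integral inequality and $(1-\rho)(1+\rho+\rho^2/3)\le1$ show that the first term in (A.2) contributes at least $-m(E-1)\kappa(p)$. By convexity $e^{a\lambda p}-e^{-\lambda p}\le\frac32\lambda$, and $\int_0^1\lambda(2-\lambda)^2d\lambda=\frac{11}{12}$. So the second term contributes at least $-\frac{33}8p\,\kappa(p)\ge-2.9\rho\,\kappa(p)$.

For $s=\lambda p<p$ we have $e^{(a-1)s}\le2^{1-\rho}\le a$. Hence $N(T-s)\ge-6\sinh s\ge-\frac92\rho\lambda$. The same calculation shows that $(T-p,T)$ contributes at least $-2.9\rho^2\kappa(T-p)$.

On $(p,y)$ we use $\gamma\le\rho$ and the fact that $\theta e^{-\theta}(2+\rho+y-\theta)$ increases there, since $1/y\ge1+1/(2+\rho)$. This gives $\theta N(\theta)\ge-2(2+\rho)y\sinh y\ge-6\rho$. On $(y,T-p)$ we have $N\ge-6\rho/y$. With (K1), $y^2/p^2=m/(4\rho)$ and $p/y\ge\rho$, we get
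$$\int_p^y\kappa N\,d\theta\ge-\big(\tfrac34m-3\rho\big)\kappa(p),\qquad \int_y^{T-p}\kappa N\,d\theta\ge-\big(\tfrac12m-2\rho^2\big)\kappa(T-p).$$
Adding the atoms, and using $\rho^2\kappa(T-p)\le\kappa(p)$ from (K1), we conclude that
$$2D\ge\tfrac m4\kappa(p)-0.9\rho^2\kappa(T-p)\ge\tfrac1{10}\kappa(p).$$

*Step 4: The choice of $\omega$ for $a\ge9$.* Now $p\le0.0771$, $3p<y\le0.386$, $e^T\le2.17$ and $m\ge11.1$. Define
$$\Phi(\theta)=\int_{(0,\theta]}S(s)^2\,d\nu(s),\qquad \Psi(\theta)=\int_{(\theta,T)}S(T-s)^2\,d\nu(s).$$
From (A.1) we compute $H'(y)=-2\gamma\sinh y$, $H''(y)=2(1+\gamma)\sinh y$ and $H(y)=-G\sinh y$, where
$$G=\frac{2(1-\rho)}{1+\rho}\cdot\frac{\rho(\sinh y-y)+y(\cosh y-1)}{\sinh y}.$$
Integration by parts gives, with $S$ and $S'$ evaluated at $y$,
$$\frac{\Phi(y)}{2\sinh y}=(1+\gamma)S^2-G+2\gamma SS',\qquad \frac{\Psi(y)}{2\sinh y}=G-(1+\gamma)S^2+2\gamma SS'.$$
We have $(1-2\rho)\,2y\tanh\frac y2\le G\le2y\tanh\frac y2$ and $\rho\le\gamma+y^2/3$. Therefore
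$$y^2\big(1-2\gamma-\tfrac34y^2\big)\le G<y^2 .$$
For $\omega^2=10$, Taylor's formula gives $y^2-S^2\ge y^4(\frac56-\frac5{18}y^2)>\frac34y^4$ and $2SS'\ge\frac32y>3y^2$. Hence $\Psi(y)>0$ for this $\omega$.

Choose the least $\omega\in[0,\sqrt{10}]$ with $\Psi(y)\ge0$. If $\omega=0$, then $\Phi(y)>0$ because $G<y^2$. Otherwise $\Psi(y)=0$, and $\Phi(y)=8\gamma SS'\sinh y>0$. This is where the hypothesis $\gamma>0$ is used in full.

*Step 5: The estimate for $a\ge9$.* By (A.2), $N>0$ on $(T-p,T)$, because $(a-1)m>13(e^T-1)$. So $\nu$ changes sign only once on $(y,T)$, from negative to positive. Together with $\Psi(y)\ge0$, this gives $\Psi\ge0$ on $[y,T)$. Integration by parts and (K1) yield $\int_{(y,T)}\kappa\,d\nu\ge0$.

On $(0,y]$ write $\kappa=\kappa_0+\kappa_1$, where $\kappa_0=S^2\min\{A,A(3p)\}$. Since $N<0$ on $(p,y)$, we have $\Phi\ge\Phi(y)>0$ there. Hence
$$\int_{(0,y]}\kappa_0\,d\nu=A(y)\Phi(y)+\int_{3p}^y\Phi\,d(-A)\ge A(y)\Phi(y).$$
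The function $\kappa_1$ is non-negative and vanishes beyond $3p$. By (K1), (K2) and the concavity of $S$,
$$\kappa_1(\theta)\le\kappa_1(p)\Big(\frac{3p-\theta}{2p}\Big)^2\ \text{ on }(0,p),\qquad \kappa_1(\theta)\le\kappa_1(p)\frac{\theta^2}{p^2}\ \text{ on }(p,3p).$$
On $(0,p)$ we have $N\ge-(a-\frac13)me^{a\theta}$, because $13(1-e^{-T})\le\frac23m$. On $(p,3p)$ we have
$$|N|\le(E-e^{-p})\big(2+11(y-p+\rho)\big)\le7.15 .$$
Chebyshev's integral inequality now gives
$$\int\kappa_1\,d\nu\ge\kappa_1(p)\Big[mE-\tfrac{19}{12}\big(1-\tfrac\rho3\big)m(E-1)-\tfrac{26}3\cdot7.15\,p\Big].$$
For $E\le2$ the first two terms add up to at least $\frac5{12}m+\frac{19}{36}>5$, while the last is less than $4.8$. So the bracket is positive, and altogether $2D\ge\kappa(y)\Phi(y)/S(y)^2$. ∎
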